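# Planted subspaces and the d²/4 memory threshold for learning parities from polynomially many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-pass finite-state learner receives independent uniformly random linear equations satisfied by a uniformly random vector in $\mathbb F_2^d$. Gaussian elimination finds the vector with probability at least $3/4$ from $d+2$ equations, using $d^2/4+O(d)$ bits. We prove that no learner reading polynomially many equations can lower the coefficient $1/4$. For every fixed $\gamma>0$, memory $(1/4-\gamma)d^2$ and success probability $2/3$ require $2^{\Omega(\sqrt{d/\log d})}$ equations. The transitions are arbitrary, and the same threshold governs distinguishing exact labels from random ones. The proof uses the polynomial method to bound the equations a state retains. It controls nonlinear information by repeatedly hiding the solution in a planted subspace.

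## 1 Introduction

A learner that solves exact linear equations by elimination stores the span of the equations it has read. Over $\mathbb F_2$, this record is largest halfway through, when it takes about $d^2/4$ bits. Memory lower bounds for exact equations, over both $\mathbb F_2$ and $\mathbb R$, identify $d^2$ as the critical order. We ask whether extra samples can replace even a small fixed fraction of the memory that elimination uses.

A learner might discard equations until the remaining ones are compressible. It might also keep a nonlinear summary of them. We show that over $\mathbb F_2$, with polynomially many samples, no strategy improves the leading term. All logarithms are to base two.

**Definition 1.1 (Finite-state parity stream).** Fix integers $d\ge2$, $M\ge0$ and $T\ge2$. The secret $s$ is uniform on $\mathbb F_2^d$. The samples are
$$(X_t,Y_t),\qquad Y_t=X_t\cdot s,\qquad 1\le t\le T,$$
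where the $X_t$ are uniform on $\mathbb F_2^d$ and independent of each other and of $s$.

The learner has at most $2^M$ states at each index. Its next state may depend in any way on the index, the current state, the current sample and fresh randomness. Some states are terminal, including all those at index $T$. On reaching one, the learner outputs a vector $\hat s$ depending on the index, that state and fresh randomness. A seed independent of the secret and the samples may select the rules and the initial state.

**Theorem 1.2 (Sharp memory coefficient).** There is an absolute constant $c>0$ with the following property. Suppose that $0<\gamma\le1/4$ and
$$M\le\Big(\frac14-\gamma\Big)d^2,\qquad \log T\le c\min\Big\{\gamma\sqrt d,\ \sqrt{\gamma d/\log d}\Big\}.\tag{1}$$
Then every learner in Definition 1.1 satisfies
$$\mathbb P\{\hat s=s\}\le 2^{-c\gamma d/\log T}.$$

**Corollary 1.3 (Optimality of elimination).** Let $M^*(d,T)$ be the least memory permitting success probability $2/3$. If $T\ge d+2$ and $\log T=o(\sqrt{d/\log d})$, then
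$$M^*(d,T)=\big(\tfrac14+o(1)\big)d^2.$$
If $d+2\le T\le d^{O(1)}$, then
$$\tfrac14d^2-O(d^{3/2}\log d)\le M^*(d,T)\le\tfrac14d^2+O(d).$$

*Proof.* Store the span of the samples in $\mathbb F_2^{d+1}$. There are at most $4\cdot2^{k(d+1-k)}$ subspaces of dimension $k$, so $d^2/4+O(d)$ bits suffice. By a union bound, $d+2$ rows have full rank with probability at least $3/4$.

Under (1), the bound in Theorem 1.2 is at most $2^{-\sqrt d}<2/3$. Apply it with each fixed $\gamma$ for the first assertion, and with $\gamma=(\log T)/(c\sqrt d)$ for the second. ∎

Some restriction on $T$ is necessary. For $0<\varepsilon\le1/2$, a learner can begin by waiting for rows that vanish on $\varepsilon d$ fixed coordinates. This lowers the coefficient to $(1-\varepsilon)^2/4$ with $O(d2^{\varepsilon d})$ samples. We do not prove that $1/4$ remains optimal for all $T=2^{o(d)}$. For arbitrary learners, our sample bound is a stretched exponential.

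### Context and earlier work

Steinhardt, Valiant and Wager [11] conjectured that parity learning needs quadratic memory or exponentially many samples. Raz [8] proved this for every memory coefficient below $1/20$. His later argument [9] and the extractor method of Garg, Raz and Tal [4] cover many other learning problems.

Recent preprints determine the order of the memory needed with noisy labels [1] and study variants of elimination that exchange memory for samples [5]. As reported in [1], Farhat and Didehvar give an explicit memory coefficient for each exponential sample rate below one. We know of no earlier proof that the coefficient $1/4$ is necessary with polynomially many samples.

For real Gaussian equations, Sharan, Sidford and Valiant [10] proved a memory–sample tradeoff with small noise. The subsphere paper [7], our starting point, shows that exact labels and $o(d^2)$ bits require $\Omega(d\log(1/\epsilon))$ samples for angular accuracy $\epsilon$. A companion paper [6] allows $Ad^2$ bits for any fixed $A$. Thus the memory coefficient does not change the order of the real precision bound. Over $\mathbb F_2$, it separates linear from superpolynomial sample complexity.

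We borrow three ideas from [7]: testing a continuation on affine pieces of the signal space, drawing several directions from one random subspace, and spending dimensions from a fixed budget. There, each expenditure buys one more block of samples. Here, each expenditure doubles the length of the stream.

Lemmas 2.2 and 2.3 adapt Dvir's polynomial method for Kakeya sets [2]. The greedy grouping in Lemma 3.1 follows Raz [8], with a much weaker spread requirement. The removal of heavy secrets and the comparison with random samples are related to [9, 4] and to Garg, Kothari and Raz [3]. The iterated intersections in Lemma 4.3 are those of Szemerédi's cube lemma [12].

### Retained equations and polynomial tests

Consider first a learner that only stores linear combinations of equations. Counting subspaces does not bound its memory, because its choices can bias the stored subspace.

We identify the row space with a large field and choose a polynomial vanishing on all bases of the stored subspaces of a dimension $\kappa$ slightly below $d/2$. Replacing one equation moves a basis along a line over that field. A polynomial that is nonzero at one point of this line is nonzero at most of its points. The learner therefore rarely reaches dimension $\kappa$, however it chooses what to discard.

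For an arbitrary learner, we construct an auxiliary subspace of retained equations. As long as the secret remains hard to list, this subspace accounts for the Fourier coefficients of its posterior, up to a small average error.

### Proof of the memory bound

Fourier control is not enough by itself. A state may know that the secret lies on a quadric, which can carry information while having almost no linear bias. We must prevent such information from accumulating.

Suppose that the lower bound holds for $T$ samples. During the first half of a stream of length $2T$, we can then plant additional solutions without the learner noticing. Symmetry among these solutions converts any likely event about the secret into a Fourier test.

This test lets us restart the second half with the secret uniform on a subspace, at a loss in success probability. Planting more solutions recovers that loss. Each doubling spends some dimensions, but multiplies the error bound only by a polynomial in $d$.

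Section 2 defines the experiments and the polynomial tests. Section 3 constructs the retained equations, and Section 4 treats the planted directions. Section 5 proves the doubling step and Theorem 1.2.

### Further formulations

Section 6 proves the same threshold for distinguishing exact labels from random labels. It also gives an exponential sample bound below $d^2/4$ for the restricted programs that only store equations.

## 2 Generic subspaces and planted runs

The induction restarts a program at an intermediate layer, where the secret may already satisfy many equations. We first specify which distributions of such equations are allowed. We then state the assertion to be proved by induction.

### 2.1 Homogeneous equations and the dimension budget

Put $n=d+1$ and $V=\mathbb F_2^n$. A sample $(X_t,Y_t)$ is a uniform vector of $(s,1)^\perp$, so we work with homogeneous rows in $V$. Write $\chi_b(v)=(-1)^{b\cdot v}$, and let $\operatorname{avg}_Yh$ be the uniform average of $h$ on $Y$. For a subspace $U$,
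$$\operatorname{avg}_{U^\perp}\chi_b=\mathbf 1\{b\in U\}.$$

A *program* of length $T$ has at most $2^M$ states at each layer $0,\dots,T$. Its transitions are Markov kernels $K_t(w'\mid w,a)$, where $a\in V$ is the current row. Its state at layer $t$ is $W_t$.

Fix integers $\ell$ and $D$, and assume
$$\ell\ge3\sqrt n,\qquad 1\le D\le\ell,\qquad \Delta=20\ell D,\qquad 0\le M\le\frac{n^2}4-5\Delta n.\tag{2}$$
We will double the horizon $D$ times, within a budget of $\Delta$ dimensions. Condition (2) implies $\Delta\le n/20$ and $3600\le\ell\le n/400$. Set
$$\kappa=\lfloor n/2\rfloor-5\Delta.$$

### 2.2 Polynomial tests

Identify the additive group $V$ with the field $\mathbb F_{2^n}$. Spans and dimensions always refer to $\mathbb F_2$.

**Definition 2.1 (Generic subspace).** A *test polynomial* is a nonzero polynomial $P$ in $\kappa$ variables over $\mathbb F_{2^n}$, of total degree at most $2^{n-2\Delta}$. It *sees* a subspace $U$ if there are $b_1,\dots,b_\kappa\in V$ with
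$$U\subseteq\operatorname{span}(b_1,\dots,b_\kappa),\qquad P(b_1,\dots,b_\kappa)\ne0.$$
A random subspace is *$\rho$-generic* if every fixed test polynomial sees it with probability at least $1-\rho$.

A polynomial that sees $U$ sees every subspace of $U$. Every test polynomial sees $\{0\}$, because its degree is smaller than the field size.

**Lemma 2.2 (Adding a row).** Suppose that $P$ sees $U$ and $\dim U<\kappa$. Then $P$ sees $U+\operatorname{span}(a)$ for all but at most $2^{n-2\Delta}$ rows $a\in V$.

*Proof.* Take $b_1,\dots,b_\kappa$ as in Definition 2.1, and put $\beta(\xi)=\sum_i\xi_ib_i$ for $\xi\in\mathbb F_2^\kappa$. Since $\dim U<\kappa$, there is a nonzero $u\in\mathbb F_2^\kappa$ with $U\subseteq\beta(u^\perp)$. Choose $\xi^*$ with $\xi^*\cdot u=1$, and define
$$b_i(a)=b_i+u_i\big(a+\beta(\xi^*)\big).$$
The combination $\sum_i\xi_ib_i(a)$ equals $\beta(\xi)$ when $\xi\in u^\perp$, and equals $a$ when $\xi=\xi^*$. Hence the span of the $b_i(a)$ contains $U+\operatorname{span}(a)$.

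The univariate polynomial $a\mapsto P(b_1(a),\dots,b_\kappa(a))$ is nonzero at $a=\beta(\xi^*)$. It therefore has at most $2^{n-2\Delta}$ roots. ∎

**Lemma 2.3 (Small families).** Given at most $2^{M+2\Delta n}$ subspaces of dimension $\kappa$, some test polynomial sees none of them.

*Proof.* If $\dim U=\kappa$ and $U\subseteq\operatorname{span}(b_1,\dots,b_\kappa)$, then every $b_i$ lies in $U$. It suffices to make $P$ vanish on $U^\kappa$ for each given $U$. This imposes at most $2^{M+2\Delta n+\kappa^2}$ homogeneous linear conditions on its coefficients.

There are more than $(2^{n-2\Delta}/\kappa)^\kappa$ monomials with all individual degrees at most $2^{n-2\Delta}/\kappa$. The logarithm of the ratio of monomials to conditions is at least
$$\kappa(n-\kappa)-M-3\Delta n-\tfrac n2\log n\ \ge\ 2\Delta n-\big(5\Delta+\tfrac12\big)^2-\tfrac n2\log n.$$
This is positive, since $(5\Delta+\frac12)^2\le26\Delta^2\le1.3\Delta n$ and $\log n\le\Delta$. A nonzero solution exists. ∎

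### 2.3 Starts, runs, and lists

A *start* is an arbitrary joint law of $(z,W_0,U_0)$. Here $z$ is a tuple of a fixed number of vectors in $V$, called the *context*. The variable $W_0$ is an initial state, and $U_0$ is a subspace with $\dim U_0<\kappa$. The start is $\rho$-generic if the marginal law of $U_0$ is. No genericity conditional on $z$ or $W_0$ is required.

Given the start, draw independent uniform *directions* $v_1,v_2,\ldots\in U_0^\perp$. In the experiment $\mathbb P_j$, the program then reads independent uniform rows
$$a_t\in\operatorname{span}(z,v_1,\dots,v_j)^\perp.$$
We call $\mathbb P_0$ the *null run* and $\mathbb P_1$ the *planted run*. Two facts follow from the definition.

- The experiments $\mathbb P_j$ and $\mathbb P_{j+1}$ are the null and planted runs of the start with enlarged context $(z,v_1,\dots,v_j)$.
- Under $\mathbb P_j$, transforming $(v_1,\dots,v_j)$ by a fixed element of $\mathrm{GL}_j(\mathbb F_2)$ preserves its joint law with the start and the state path.

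For $0\le k\le D$, define
$$f_k=\Delta-10\ell k,\qquad m_k=\frac n2+4\Delta-10\ell k,\qquad \rho_k=2^{-2\ell-8\ell k},\qquad \eta_k=n^{2k}2^{-\ell}.$$
These parameters satisfy
$$f_k\ge0,\qquad m_k\ge\frac n2+3\Delta,\qquad 2^{D-\Delta}\le\rho_k\le2^{-2\ell},\qquad \eta_k\ge2^{-\ell}.\tag{3}$$
Call a start *$k$-admissible* if it is $\rho_k$-generic and its context has length at most $f_k$. We will prove the following assertion for each $k\le D$.

> **Assertion $H_k$.** For every program of length $2^k$, every $k$-admissible start, and all lists $B_t(z,w)\subseteq V$ of size at most $2^{m_k}$,
> $$\mathbb P_1\{v_1\in B_t(z,W_t)\text{ for some }0\le t\le2^k\}\le\eta_k.$$

## 3 The equations that a state retains

We attach a subspace to the null run of any program. It absorbs each new row and drops equations that the new state cannot single out. This construction is the only step in the proof of Theorem 1.2 that uses the memory bound. Inside a probability, a value $z$ denotes the event that the context equals $z$.

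### 3.1 Construction of the retained subspace

**Lemma 3.1 (Retained equations).** Fix a program of length $T\le2^\Delta$ and a $\rho$-generic start with context length at most $\Delta$. In the null run there are subspaces $U_1,\dots,U_T$, each determined by the history through its index, such that
$$U_t\subseteq U_t^+:=U_{t-1}+\operatorname{span}(a_t),\qquad \dim U_t<\kappa.$$
Each $U_t$ is $(\rho+t2^{-\Delta})$-generic, and
$$\sum_{t=1}^T\sum_{z,w}\max_{b\in V}\mathbb P_0\{z,\ W_t=w,\ b\in U_t^+\setminus U_t\}\le\rho+3T2^{-\Delta}.\tag{4}$$

*Proof.* Put $\lambda=2^{-\Delta}$, and suppose that $U_{t-1}$ is defined. For each $(z,w)$, consider the measure on subspaces
$$\omega(Y)=\mathbb P_0\{z,\ W_t=w,\ U_t^+=Y\},$$
of total mass $|\omega|$. We assign to each $Y$ a *core* contained in $Y$.

Let $\omega'$ be the restriction of $\omega$ to the subspaces not yet assigned. While $|\omega'|>\lambda|\omega|$, choose a maximal subspace $C$ satisfying
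$$\omega'\{Y:Y\supseteq C\}\ge\lambda^{\dim C}|\omega'|.$$
The zero subspace qualifies, and every qualifying subspace has dimension at most $\kappa$. Assign the core $C$ to all remaining $Y\supseteq C$. When the procedure ends, give the leftover subspaces the core $\{0\}$.

Each round removes mass at least $\lambda^{\kappa+1}|\omega|$, so there are at most $\lambda^{-\kappa-1}$ rounds. By maximality, a fixed $b\notin C$ lies in at most a $\lambda$ fraction of the mass removed in that round. Adding the leftover mass gives
$$\omega\{Y:b\in Y\setminus\operatorname{core}(Y)\}\le2\lambda|\omega|\qquad(b\in V).\tag{5}$$

Let $U_t$ be the core of $U_t^+$ if that core has dimension below $\kappa$. Otherwise declare an *overflow* and put $U_t=\{0\}$.

Fix a test polynomial $P$. Call step $t$ a *loss* if $P$ sees $U_{t-1}$ but not $U_t^+$. Given the past, $a_t$ is uniform on a set of at least $2^{n-\Delta}$ rows. By Lemma 2.2, each step is a loss with probability at most $\lambda$. This proves the genericity assertion.

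Over all $(t,z,w)$, the number of cores of dimension $\kappa$ is at most
$$T\,2^{\Delta n}\,2^M\,2^{\Delta(\kappa+1)}\le2^{M+2\Delta n}.$$
Choose $P$ from Lemma 2.3 for this family. At an overflow, $U_t^+$ equals its core, so $P$ does not see it. After an overflow, $P$ sees $U_t=\{0\}$. Thus each overflow can be charged to a distinct loss, except that the first may be charged to $P$ not seeing $U_0$. The expected number of overflows is at most $\rho+T\lambda$. Together with (5), this gives (4). ∎

### 3.2 Fourier coefficients of the secret

The next lemma compares the planted secret with a uniform vector of $U_T^\perp$. We allow constraints on the state path, so that it also applies to the event of hitting a list.

**Lemma 3.2 (Character comparison).** Assume $H_k$. Fix a program of length $T=2^k$ and a $k$-admissible start. For arbitrary sets of states $C_t(z)$, let $A$ be the event that $W_t\in C_t(z)$ for all $0\le t\le T$. Then
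$$\sum_{z,w}\max_{b\in V}\Big|\mathbb E_1\big[\mathbf 1\{z,W_T=w,A\}\chi_b(v_1)\big]-\mathbb P_0\{z,W_T=w,A,b\in U_T\}\Big|\le3\eta_k.\tag{6}$$

*Proof.* Let $A_t$ be the event that the constraints hold through layer $t$.

**Removing heavy secrets.** We define lists recursively. Let $\varphi_t^-(z,w,x)$ be the $\mathbb P_1$-probability of the event
$$z,\quad W_t=w,\quad v_1=x,\quad A_t,\quad x\notin\operatorname{span}(z),\quad x\notin B_i(z,W_i)\text{ for all }i<t.$$
Put $\mu_t(z,w)=\sum_x\varphi_t^-(z,w,x)$ and
$$B_t(z,w)=\{x:\varphi_t^-(z,w,x)>2^{-m_k}\mu_t(z,w)\}.$$
Obtain $\varphi_t$ from $\varphi_t^-$ by deleting these entries, and let $\delta_t$ be the total mass deleted. The lists have size at most $2^{m_k}$, so $H_k$ gives $\sum_t\delta_t\le\eta_k$. The event $v_1\in\operatorname{span}(z)$ has probability at most $2^{\Delta+\kappa-n}\le2^{-\Delta}$.

Define
$$\widehat\varphi_t(z,w,b)=\sum_x\varphi_t(z,w,x)\chi_b(x),\qquad p_t(z,w,b)=\mathbb P_0\{z,W_t=w,A_t,b\in U_t\},$$
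and put
$$e_t=\widehat\varphi_t-p_t,\qquad E_t=\sum_{z,w}\max_b|e_t(z,w,b)|.$$
At layer zero the two terms agree before any deletion. Hence $E_0\le\delta_0+2^{-\Delta}$.

With counting measure in $b$, Parseval's identity gives
$$\|\widehat\varphi_t(z,w,\cdot)\|_2\le2^{(n-m_k)/2}\mu_t(z,w).$$
Also $\|p_t(z,w,\cdot)\|_2\le2^{\kappa/2}\mathbb P_0\{z,W_t=w\}$, since $|U_t|\le2^\kappa$. By (3),
$$\sum_{z,w}\|e_t(z,w,\cdot)\|_2\le2\cdot2^{n/4-3\Delta/2}.\tag{7}$$

**One row.** For $x\notin\operatorname{span}(z)$, a planted row $a$ has density $1+\chi_a(x)$ relative to a null row. Multiplying by this density replaces $\widehat\varphi_t(b)$ by $\widehat\varphi_t(b)+\widehat\varphi_t(b+a)$. The retained subspace obeys almost the same rule:
$$\mathbf 1\{b\in U+\operatorname{span}(a)\}=\mathbf 1\{b\in U\}+\mathbf 1\{b+a\in U\}-\mathbf 1\{a,b\in U\}.$$
Consequently, for $w'\in C_{t+1}(z)$, the quantity $e_{t+1}(z,w',b)$ equals
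$$\sum_w\mathbb E_a\,K_{t+1}(w'\mid w,a)\big[e_t(z,w,b)+e_t(z,w,b+a)\big]\tag{8}$$
up to three corrections, where $a$ is uniform on $\operatorname{span}(z)^\perp$. For other $w'$, it is zero. After maximizing over $b$ and summing over $(z,w')$, the corrections are bounded respectively by:

- the deleted mass $\delta_{t+1}$;
- the probability $\mathbb P_0\{a_{t+1}\in U_t\}\le2^{-\Delta}$;
- the term with index $t+1$ in (4), which we call $\varepsilon_{t+1}$.

For any real function $e$ on $V$,
$$\max_b|e(b)+e(b+a)|\le\|e\|_\infty+\Big(\sum_be(b)^2e(b+a)^2\Big)^{1/4}.$$
Indeed, the last term bounds the smaller of $|e(b)|$ and $|e(b+a)|$. By Jensen's inequality, its mean over $a$ is at most $2^{-(n-\Delta)/4}\|e\|_2$. Combining this with (7) and (8) yields
$$E_{t+1}\le E_t+3\cdot2^{-\Delta}+\delta_{t+1}+\varepsilon_{t+1}.$$

**Summation.** Sum over $t$ and apply (4). Restoring the deleted paths costs at most $\eta_k+2^{-\Delta}$. The left side of (6) is therefore at most
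$$2\eta_k+\rho_k+8T2^{-\Delta}\le2\eta_k+9\cdot2^{-2\ell}\le3\eta_k.\qquad∎$$

We record the form used later. Suppose that each $h_{z,w}$ is zero or a convex combination of characters. Taking no path constraints in (6) gives
$$\Big|\mathbb E_1h_{z,W_T}(v_1)-\mathbb E_0\operatorname{avg}_{U_T^\perp}h_{z,W_T}\Big|\le3\eta_k.\tag{9}$$

## 4 Directions in a planted subspace

We first show that additional directions can be planted at small cost. The other two lemmas in this section use only symmetry. They move an event from the first direction to later ones, and then express it through characters.

### 4.1 Adding directions

**Lemma 4.1 (Unnoticed directions).** Assume $H_k$. Fix a program of length $T=2^k$ and a $\rho_k$-generic start with context length at most $f_k-J$. For $0\le j\le J$, the laws of $(z,v_1,\dots,v_j,W_T)$ under $\mathbb P_j$ and $\mathbb P_J$ have $\ell_1$-distance at most $3J\eta_k$. Every event $A$ as in Lemma 3.2 satisfies
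$$|\mathbb P_0(A)-\mathbb P_J(A)|\le3J\eta_k.$$

*Proof.* Take $b=0$ in (6), with context $(z,v_1,\dots,v_i)$. This compares $\mathbb P_i$ with $\mathbb P_{i+1}$ at cost $3\eta_k$. Take marginals and sum over $i$. ∎

### 4.2 Moving an event to a new direction

**Lemma 4.2 (Transfer).** Let $j\ge1$, let $v_1,\dots,v_{j+1}$ be random vectors, and let $R\subseteq V$ be a random set. Suppose that their joint law is invariant under $\mathrm{GL}_{j+1}(\mathbb F_2)$ acting on the tuple. Then
$$\mathbb P\{v_1\in R,\ v_{j+1}\notin R+\operatorname{span}(v_1,\dots,v_j)\}\le2^{-j}.$$

*Proof.* By invariance, we may write $v_i=\Lambda(\xi_i)$. Here $\Lambda:\mathbb F_2^{j+1}\to V$ is a random linear map, and $\xi_1,\dots,\xi_{j+1}$ is a uniform ordered basis independent of $(\Lambda,R)$. Fix $(\Lambda,R)$, put $S=\Lambda^{-1}(R)$, and let $r=\dim\operatorname{span}(S)$.

The event in question implies $\xi_1\in S$ and $S\subseteq H:=\operatorname{span}(\xi_1,\dots,\xi_j)$. A uniform hyperplane contains $S$ with probability at most $2^{-r}$. Given such an $H$, the vector $\xi_1$ is uniform on $H\setminus\{0\}$. It lies in $S$ with probability at most $(2^r-1)/(2^j-1)\le2^{r-j}$. ∎

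### 4.3 From a contained subspace to a Fourier test

For a set $S$ and a subspace $Y$, write
$$\alpha(S,Y)=\max_{g\in V}\operatorname{avg}_{g+Y}\mathbf 1_S$$
for the largest density of $S$ on a coset of $Y$.

**Lemma 4.3 (A popular direction).** Let $u_1,\dots,u_{2\ell}$ be random vectors and $S\subseteq V$ a random set. Suppose that their joint law is invariant under $\mathrm{GL}_{2\ell}(\mathbb F_2)$ acting on the tuple. Put
$$q=\mathbb P\{\operatorname{span}(u_1,\dots,u_{2\ell})\subseteq S\}.$$
There are an index $0\le i<2\ell$ and a function $h:V\to[0,1]$, determined by $(S,u_1,\dots,u_i)$, with the following properties:

1. $h$ is zero or a convex combination of characters;
2. $\mathbb E\,h(u_{i+1})\ge q/(8\ell)$;
3. $\operatorname{avg}_Yh\le2^{2\ell}\alpha(S,Y)$ for every subspace $Y$.

*Proof.* Assume $q>0$. Write $L_j=\operatorname{span}(u_1,\dots,u_j)$, and let $E$ be the event $L_{2\ell}\subseteq S$. Define
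$$G_j=\{g:g+L_j\subseteq S\},\qquad r_j(y)=\frac{|G_j\cap(G_j+y)|}{|G_j|}.$$
Whenever $G_j$ is nonempty, $r_j$ is a normalized autocorrelation. It is thus nonnegative and a convex combination of characters. It equals one on $L_j$.

**Choosing a set.** On $E$, every $G_j$ contains zero. Since $G_{j+1}=G_j\cap(G_j+u_{j+1})$,
$$\sum_{j=0}^{\ell-1}-\log r_j(u_{j+1})=\log\frac{|G_0|}{|G_\ell|}\le n.\tag{10}$$
Put $\bar r_j=\operatorname{avg}_{L_{2\ell}}r_j$. Represent $u_i=\Lambda(\xi_i)$ as in Lemma 4.2, and condition on $(S,\Lambda,\xi_1,\dots,\xi_j)$. These variables determine $E$ and $\bar r_j$.

The vector $\xi_{j+1}$ is uniform outside $\operatorname{span}(\xi_1,\dots,\xi_j)$. On that span, $r_j\circ\Lambda$ takes its maximum value. Hence the conditional mean of $r_j(u_{j+1})$ is at most $\bar r_j$.

Jensen's inequality and (10) give a fixed $j<\ell$ with $\mathbb E[-\log\bar r_j\mid E]\le n/\ell$. By Markov's inequality,
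$$\mathbb P\{E,\ \bar r_j\ge2^{-2n/\ell}\}\ge q/2.\tag{11}$$

**Raising the overlap to a constant.** For $j\le i\le2\ell$, put
$$c_i=\operatorname{avg}_{L_i}r_j,\qquad h_i(y)=c_i^{-1}\operatorname{avg}_{y+L_i}r_j.$$
Set $h_i=0$ if $G_j$ is empty. Otherwise $c_i\ge2^{-2\ell}$, because $r_j\ge0$ and $r_j(0)=1$. Averaging over $L_i$ keeps exactly the characters indexed by $L_i^\perp$, and division by $c_i$ normalizes their weights. Each $h_i$ therefore takes values in $[0,1]$ and has property 1.

We have $c_j=1$, $c_{2\ell}=\bar r_j$, and
$$\frac{c_{i+1}}{c_i}=\frac{1+h_i(u_{i+1})}2\qquad(j\le i<2\ell).$$
There are more than $\ell$ such ratios. On the event in (11), one of them is at least $2^{-2n/\ell^2}\ge2^{-2/9}>3/4$. The corresponding $h_i(u_{i+1})$ exceeds $1/2$. Thus $\sum_{i=j}^{2\ell-1}\mathbb E\,h_i(u_{i+1})\ge q/4$, and some fixed $i$ has property 2.

Finally, $G_j\subseteq S$ implies $r_j(y)\le\operatorname{avg}_{G_j+y}\mathbf 1_S$. The average of $r_j$ on any coset of $Y$ is therefore at most $\alpha(S,Y)$. The bound on $c_i$ gives property 3. ∎

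## 5 Restarting and doubling the horizon

We combine the last two sections to replace the first half of a stream by a new start. An event that was likely at the end of that half keeps probability at least $2^{-7\ell}$ when the secret is redrawn uniformly on a subspace.

**Lemma 5.1 (Linear restart).** Assume $H_k$, where $k<D$. Fix a program of length $T=2^k$, a $(k+1)$-admissible start, and sets $R(z,w)\subseteq V$. Suppose that
$$\mathbb P_1\{v_1\in R(z,W_T)\}\ge200\ell^2\eta_k.$$
Then there is a $2\rho_{k+1}$-generic start $(z,W,U')$, with the same context length and with $W$ a state at layer $T$, such that a uniform $y\in(U')^\perp$ satisfies
$$\mathbb P\{y\in R(z,W)\}\ge2^{-7\ell}.$$

*Proof.* Write $\eta=\eta_k$ and $R=R(z,W_T)$. In the experiment $\mathbb P_{5\ell}$, put
$$F=\operatorname{span}(v_1,\dots,v_{3\ell}),\qquad S=R+F,\qquad u_i=v_{3\ell+i}\quad(1\le i\le2\ell).$$
By Lemma 4.1, the event $v_1\in R$ has probability at least $(200\ell^2-15\ell)\eta$. It implies $0\in S$.

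Apply Lemma 4.2 to $(v_1,\dots,v_{3\ell},u)$ for each nontrivial linear combination $u$ of the $u_i$. The total failure probability is at most $2^{2\ell}2^{-3\ell}\le\eta$. Therefore
$$\mathbb P_{5\ell}\{\operatorname{span}(u_1,\dots,u_{2\ell})\subseteq S\}\ge184\ell^2\eta.$$

Lemma 4.3 supplies $i$ and $h$ with $\mathbb E_{5\ell}h(u_{i+1})\ge23\ell\eta$. The function $h$ is determined by $W_T$ and the enlarged context $(z,v_1,\dots,v_{3\ell+i})$. By Lemma 4.1, the mean of $h(u_{i+1})$ under $\mathbb P_{3\ell+i+1}$ is at least $8\ell\eta$.

The start with this enlarged context is $k$-admissible. Let $U_T$ be the retained subspace of its null run $\mathbb P_{3\ell+i}$. In that run, (9) gives
$$\mathbb E\operatorname{avg}_{U_T^\perp}h\ge8\ell\eta-3\eta\ge2^{-\ell}.$$
Since $\alpha(S,Y)\le|F|\,\alpha(R,Y)$, property 3 of Lemma 4.3 yields
$$\mathbb E\,\alpha(R,U_T^\perp)\ge2^{-6\ell}.$$

Choose $g$ attaining this coset density, and put $U'=U_T\cap g^\perp$. Then $(U')^\perp=U_T^\perp+\operatorname{span}(g)$, so $R$ has density at least $\frac12\alpha(R,U_T^\perp)$ on $(U')^\perp$.

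Take the marginal law of $(z,W_T,U')$ as the new start. As $U'\subseteq U_T$, Lemma 3.1 and (3) show that it is $2\rho_{k+1}$-generic. ∎

**Proposition 5.2 (List bound).** Under (2), the assertion $H_k$ holds for every $0\le k\le D$.

*Proof.* We use induction on $k$.

**One row.** Given the start, the planted law of $(v_1,a_1)$ has density at most two relative to its null law. In the null run, $v_1$ is uniform on $U_0^\perp$ and conditionally independent of the state path. Each of the two layers thus contributes at most $2^{m_0+\kappa-n}\le2^{-\Delta}$. This proves $H_0$.

**The continuation.** Assume $H_k$ with $k<D$, and put
$$T=2^k,\qquad \eta=\eta_k,\qquad p=200\ell^2\eta.$$
Fix a program of length $2T$, a $(k+1)$-admissible start, and lists of size at most $2^{m_{k+1}}$. By $H_k$, the secret hits a list during the first half with probability at most $\eta$.

Let $g(z,w,x)$ be the probability that $x\in B_t(z,W_t)$ for some $T\le t\le2T$, when the second half begins at $w$ and reads uniform rows from $\operatorname{span}(z,x)^\perp$. This is defined whether or not $w$ is reachable. Put
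$$R(z,w)=\{x:g(z,w,x)\ge p\}.$$
We claim that
$$\mathbb P_1\{v_1\in R(z,W_T)\}<p.\tag{12}$$
Given (12), the probability of any hit is at most $\eta+2p\le n^2\eta=\eta_{k+1}$, which proves $H_{k+1}$.

**Conditioning the restart.** Suppose that (12) fails. Use the start $(z,W,U')$ of Lemma 5.1 for the second half of the program. From now on, directions and experiments refer to this new start, and we keep the layer numbers $T,\dots,2T$.

The event $Q=\{v_1\in R(z,W)\}$ has probability at least $2^{-7\ell}$. Conditional on $Q$, the triple $((z,v_1),W,U')$ is a start with context length at most $f_{k+1}+1$. It is $\rho_k$-generic, because
$$2^{7\ell}\cdot2\rho_{k+1}\le\rho_k.$$
The later directions $v_2,v_3,\dots$ are still independent and uniform on $(U')^\perp$.

In the null run of this conditioned start, $v_1$ hits a list with probability at least $p$. As $v_1$ is now part of the context, avoiding all lists is an event of the form in Lemma 3.2. Plant $9\ell$ further directions. Lemma 4.1 gives
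$$\mathbb P_{9\ell+1}\{v_1\in B_t(z,W_t)\text{ for some }t\mid Q\}\ge p-27\ell\eta.\tag{13}$$

**Passing to the last direction.** Define
$$B_t'=B_t(z,W_t)+\operatorname{span}(v_1,\dots,v_{9\ell}).$$
Before conditioning on $Q$, the directions have the full symmetry required by Lemma 4.2. Applying that lemma at each of the $T+1\le2^\ell$ layers gives
$$\mathbb P_{9\ell+1}\{v_1\in B_t(z,W_t)\text{ and }v_{9\ell+1}\notin B_t'\text{ for some }t\mid Q\}\le2^{7\ell}\,2^\ell\,2^{-9\ell}\le\eta.$$
Together with (13), this shows that
$$\mathbb P_{9\ell+1}\{v_{9\ell+1}\in B_t'\text{ for some }t\mid Q\}\ge p-(27\ell+1)\eta>\eta.$$

This conditional experiment is the planted run of a $k$-admissible start with context $(z,v_1,\dots,v_{9\ell})$. The lists $B_t'$ are determined by that context and the current state. Their sizes are at most $2^{m_{k+1}+9\ell}\le2^{m_k}$. This contradicts $H_k$ and proves (12). ∎

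*Proof of Theorem 1.2.* Set
$$D=\lceil\log T\rceil,\qquad \ell=\lfloor\gamma n/(100D)\rfloor.$$
Then $5\Delta n\le\gamma n^2$, so $M\le n^2/4-5\Delta n$. Also $D\le2\log T$. If $c$ is a sufficiently small absolute constant, (1) gives
$$\ell\ge3\sqrt n,\qquad \ell\ge\frac{\gamma d}{400\log T},\qquad 2D\log n\le\frac{8c^2\gamma d}{\log T}\le\frac\ell4.$$
Thus (2) holds, and
$$7\eta_D\le2^{3-3\ell/4}\le2^{-\ell/2}\le2^{-c\gamma d/\log T}.\tag{14}$$

Fix the learner's seed. Draw in advance an output $\hat s(t,w)$ for each terminal state, and fix these outputs too. Add arbitrary transitions out of terminal states, extending the program to length $2^D$. Give a terminal state the list $\{(\hat s(t,w),1)\}$, and give every other state the empty list.

Use the start with empty context, the learner's initial state, and $U_0=\{0\}$. It is $0$-generic. The direction $v_1$ is uniform on $V$ and has last coordinate one with probability $1/2$. Conditional on that event, the planted run agrees with the learner's experiment until it stops. Proposition 5.2 bounds the success probability by $2\eta_D$. Apply (14), and average over the fixed randomness. ∎

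## 6 Random labels and programs that store equations

The character comparison also excludes the weaker task of detecting that a solution exists. For programs that only store equations, the polynomial tests can be used without restarts.

### 6.1 Distinguishing exact labels from random labels

**Theorem 6.1 (Decision threshold).** Assume (1), and consider a learner that reads all $T$ samples. The laws of its final state under exact labels and under independent uniform labels have total variation distance at most $2^{-c\gamma d/\log T}$.

*Proof.* Fix the seed, and use the parameters and start from the proof of Theorem 1.2. Extend the program to length $T'=2^D$ by steps that preserve the state. Its null run is the experiment with uniform labels.

Let $b^*$ be the last standard basis vector. The probability of final state $w$ under exact labels is
$$\mathbb E_1\big[\mathbf 1\{W_{T'}=w\}(1-\chi_{b^*}(v_1))\big].$$
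Apply (6) with $b=0$ and $b=b^*$. The $\ell_1$-distance between the two laws is at most
$$6\eta_D+\mathbb P_0\{b^*\in U_{T'}\}.$$

The nonzero polynomial
$$P(b_1,\dots,b_\kappa)=\prod_{\xi\in\mathbb F_2^\kappa}\Big(b^*+\sum_i\xi_ib_i\Big)$$
has degree at most $2^\kappa\le2^{n-2\Delta}$. It sees no subspace containing $b^*$. By Lemma 3.1, $\mathbb P_0\{b^*\in U_{T'}\}\le2^{D-\Delta}\le\eta_D$. Now use (14). ∎

Elimination detects that $d+2$ randomly labelled equations are inconsistent with probability at least $3/4$. Hence $1/4$ is also the exact coefficient for this decision problem, throughout the sample range of Corollary 1.3.

### 6.2 An exponential bound for stored equations

Say that a program *stores equations* if each state carries a subspace of $V$, subject to two rules. Initial states carry $\{0\}$. A transition on row $a$ from a state carrying $U$ leads to a state carrying a subspace of $U+\operatorname{span}(a)$. This is the homogeneous form of Raz's affine branching programs [8].

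**Proposition 6.2 (Half of the equations).** Fix $0<\gamma<1/4$ and put $\Delta=20\lfloor\gamma n/100\rfloor$. For all sufficiently large $n$, consider a program that stores equations, with $M\le(1/4-\gamma)n^2$ and length $T\le2^\Delta$. For every $v\in V$, on independent uniform rows from $v^\perp$, it ever carries a subspace of dimension at least $n/2$ with probability at most $2^{1-\Delta}$.

*Proof.* Condition (2) holds with $D=1$ and $\ell=\lfloor\gamma n/100\rfloor$. The states carry at most $(T+1)2^M$ subspaces of dimension $\kappa$. By Lemma 2.3, some test polynomial sees none of them.

The carried dimension rises by at most one per step, so it equals $\kappa$ before it reaches $n/2$. The polynomial sees the initial subspace. At each step from a subspace of dimension below $\kappa$ that it sees, Lemma 2.2 shows that it fails to see the next one with probability at most $2^{n-2\Delta}/2^{n-1}$. Sum over the $T$ steps. ∎
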